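# How Many Future Network Topologies Matter? A Two-Thirds Law and Order-Optimal Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active planner for $N$ robots and a horizon of $L$ steps averages its cost over $2^{\Theta(N^2L)}$ future network topologies, often weighted as if the links were independent. This paper asks how many of these topologies carry the probability. We consider planar point robots with disk links, isotropic Gaussian motion noise and open-loop controls. For every initial belief and every plan, any $m$ future links have joint entropy $O((N\log 2L)^{1/3}m^{2/3})$. If the initial positions are known and the accumulated noise stays below the sensing range, $m$ can be replaced by the entropy of the independent model. We then determine, up to absolute constants, the largest entropy attainable by choosing initial positions and controls. This holds for every team size and horizon, provided that the range and speed limit are at least the one-step noise and anchors do not outnumber robots. The answer has order $N^{5/3}L^{2/3}$ in an intermediate regime and grows only as $\log^2L$ for a fixed system.

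## I. Introduction

A team that localizes itself through range-limited measurements cannot know at planning time which measurements it will obtain. Zhang, Zhang, Siegwart and Chung [1] therefore write the planning objective as a sum over all future topologies. Their formulation has two ingredients:

1) A list of $2^{L(N+M)(N+M-1)/2}$ candidate topologies, where $M$ is the number of anchors.

2) A weight for each candidate, obtained by multiplying single-link probabilities. These are computed by their adaptive power series expansion (APSE).

The actual dependence among the links is left open in [1]. We approach it through a question about the list: *how many future topologies can a control candidate make relevant?*

The **key observation** is that accuracy is cheap for a random walk. Describing a trajectory to within $r$ noise units costs about $r^{-2}$ nats per step when $r\ge1$. Afterwards, only links whose length is within about $r$ of the sensing range remain in doubt. Balancing these two costs produces the exponent $2/3$. For the point-mass model used in the simulations of [1], our contributions are:

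1) A two-thirds law for every open-loop plan (Theorem 1). It implies that only $O(N\log 2L)$ links with probabilities bounded away from 0 and 1 can be independent, even approximately.

2) The order of the largest possible entropy, as a function of team size, horizon, range and speed limit (Theorem 2). The same expression governs the logarithm of the number of relevant topologies. Here the range and speed limit must be at least the one-step noise, and $M\le N$.

## II. Related Work

**Belief Space Planning:** Future observations can be fixed at their most likely values [2], or switched on by independent binary variables [3]. APSE [1] supplies accurate marginals for such variables. Our subject is their joint law.

**Entropy of Spatial Networks:** There are $N^{2N}e^{O(N)}$ labeled unit disk graphs [4]. Vippathalla, Coon and Badiu [5] bound the entropy of a static hard geometric graph and find its asymptotics in several cases. Counting each snapshot separately gives $O(NL\log N)$ in our setting. For time-varying fading networks, Cika et al. [6] bound the entropy rate link by link and obtain $O(N^2)$ per step. Both bounds are linear in $L$. We know of no earlier matching bounds for controlled robots with disk links.

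**Coding of Random Paths:** The cost $r^{-2}$ is the order of the rate-distortion function of the Wiener process [7]. Bounding information by a coarse description plus a residual is a standard method [8], and an analogous balance governs the estimation of Hölder boundaries [9]. We borrow these ideas for the upper bounds. The lower bounds borrow localization by intersecting disks [10] and random search [11]. What is added here is the comparison with the independent model, the dependence on range and speed, and feasible plans that match the upper bound.

## III. Preliminaries and Problem Formulation

### A. General Notations

Logarithms are natural. We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information and $h$ for the binary entropy function. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The variance of an isotropic planar Gaussian vector means its variance per coordinate.

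### B. Configurations and Links

There are $N\ge2$ robots and $M\ge0$ static anchors at known positions. The robots obey

$$p_i^t=p_i^{t-1}+u_i^t+\sigma\xi_i^t,\qquad t=1,\dots,L,$$

where the $\xi_i^t$ are independent standard Gaussian vectors in $\mathbb R^2$. The *initial belief* is any law for $p^0=(p_1^0,\dots,p_N^0)$, which is independent of the noise. A *control candidate* is a deterministic sequence with $|u_i^t|\le u_{\max}$, where $u_{\max}=\infty$ is allowed.

A *link* $e=(i,j,t)$ consists of an unordered pair of nodes, at least one of them a robot, and a time $1\le t\le L$. For the sensing range $\rho$, put

$$X_e=p_j^t-p_i^t,\qquad s_e=\mathbf 1\{|X_e|\le\rho\},\qquad q_e=\mathbb P(s_e=1).$$

The *future topology* is $\mathcal E=(s_e)_e$. All proofs use units in which $\sigma=1$. We write

$$R=\frac\rho\sigma,\qquad V=\frac{\min(\rho,u_{\max})}{\sigma},\qquad \theta_t=\min\Big(\frac1{\sqrt t},\frac Rt\Big),\qquad W_i^t=\sum_{k\le t}\xi_i^k .$$

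The distance from a point $X$ to the range circle is $d(X)=\big||X|-R\big|$. For $T=1,2,4,\dots$, *epoch $T$* consists of the times $T\le t<2T$.

### C. Problem Formulation

For a set $F$ of links, let

$$H(F)=H\big((s_e)_{e\in F}\big),\qquad H_\otimes(F)=\sum_{e\in F}h(q_e).$$

The second quantity is the entropy of the independent model and can be computed from the outputs of APSE. The difference $H_\otimes(F)-H(F)$ is the Kullback–Leibler divergence of the true law from that model. Let $K_\varepsilon$ be the least number of topologies with total probability at least $1-\varepsilon$.

**Topology counting problem:** Bound $H(F)$ for every control candidate, and find how large $H(\mathcal E)$ and $K_\varepsilon$ can be.

## IV. Entropy of the Future Network

We begin with two basic facts. The first is a form of Warren's theorem.

**Lemma 1** ([12, Theorem 6.2.1]). *For $m\ge k\ge2$, a family of $m$ real polynomials of degree at most $D$ in $k$ variables has at most $(50Dm/k)^k$ sign patterns in $\{-,0,+\}^m$.*

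**Lemma 2.** *If $X$ is an isotropic planar Gaussian vector with any mean and variance $\nu^2$, then for $y\ge0$,*

$$\mathbb P(d(X)\le y)\le C\min\{y/\nu,\;y(R+y)/\nu^2\}.$$

*Proof.* See Appendix A. ∎

Lemma 1 removes the initial uncertainty. Given $W$, any $m$ links are determined by the signs of $m$ quadratic polynomials in the $2N$ coordinates of $p^0$. Since $p^0$ and $W$ are independent,

$$H(F)-H(F\mid p^0)=I(p^0;s_F)\le I(p^0;s_F\mid W)\le 2N\log(100+50m/N).\tag{1}$$

### A. Coarse Description of the Motion

In this subsection the initial positions are known. Fix an epoch $T$ and a resolution $r>0$. At the times $T,\,T+\lceil r^2\rceil,\,T+2\lceil r^2\rceil,\dots$ of the epoch, observe each $W_i^t$ with an independent isotropic Gaussian error of variance $r^2$. Call these observations $G$. They serve only in the analysis.

**Lemma 3.** $I(W;G)\le 3NT\log(1+r^{-2})$.

*Proof.* See Appendix B. ∎

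Predict each $W_i^t$ by its latest observation. The error is isotropic Gaussian, has variance at most $2r^2$, and is independent of the motion noise up to time $T$. Let $\tilde X_e$ be the resulting prediction of $X_e$, and put $\eta_e=X_e-\tilde X_e$.

Let $S_T$ and $S_{<T}$ collect the variables $s_e$, $e\in F$, in epoch $T$ and before it. Suppose that $S_T$ can be recovered from $G$, $S_{<T}$ and one binary variable $b_e$ per link. The links are functions of $W$, so

$$H(S_T\mid S_{<T})\le I(W;G)+H(S_T\mid S_{<T},G)\le 3NT\log(1+r^{-2})+\sum_eH(b_e\mid G).\tag{2}$$

The next two lemmas bound the last sum.

**Lemma 4.** *Let $0<w\le r$ and $X=Z+X'$. Suppose that $Z$ is isotropic Gaussian with variance at least $T/2$ and is independent of $(X',\eta,\beta)$, where $\beta\ge0$, $\mathbb E\beta^3\le(10w)^3$ and $\mathbb E|\eta|^3\le(10r)^3$. Let $b$ be a binary variable such that $b=1$ implies $d(X)\le\beta$. Then*

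$$H(b\mid X-\eta)\le C\kappa\, w\log(er/w)$$

*holds with $\kappa=T^{-1/2}$. If $w\le R$, it also holds with $\kappa=\theta_T$.*

*Proof.* See Appendix C. ∎

**Lemma 5.** *Let $X=\hat X+\eta$, where $\hat X$ and $\eta$ are independent isotropic Gaussian vectors with variances $(1-\delta^2)\nu^2$ and $\delta^2\nu^2$, and $\eta$ is centered. Suppose that $0<\delta\le1$ and $\nu\le2R$. Then $s=\mathbf 1\{|X|\le R\}$ satisfies*

$$H(s\mid\hat X)\le C\delta\,H(s).$$

*Proof.* See Appendix D. ∎

Lemma 5 is uniform in the mean of $X$, so it also covers links that are almost certainly present or absent.

### B. The Two-Thirds Law

**Theorem 1.** *For every initial belief, every control candidate and every set $F$ of $m$ links,*

$$H(F)\le C\,(N\log2L)^{1/3}\,m^{2/3}.\tag{3}$$

*If the initial positions are known and $\sigma\sqrt L\le\rho$, then also*

$$H(F)\le C\,(N\log2L)^{1/3}\,H_\otimes(F)^{2/3}.\tag{4}$$

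*Proof.* First let the initial positions be known. Fix $\gamma>0$ and take $r=\gamma\sqrt T$ in epoch $T$. The first term in the last bound of (2) is at most $3N/\gamma^2$, and there are at most $\log_2 2L$ epochs.

Let $b_e$ be the *mismatch indicator*, equal to 1 when $s_e\ne\mathbf 1\{|\tilde X_e|\le R\}$. A mismatch forces $d(X_e)\le|\eta_e|$. Apply Lemma 4 with $\beta=|\eta_e|$ and $w=r$, taking for $Z$ the relative noise accumulated up to time $T$. This gives $H(b_e\mid G)\le C\gamma$, and hence

$$H(F)\le C\gamma^{-2}N\log2L+C\gamma m.\tag{5}$$

The choice $\gamma^3=N\log(2L)/m$ proves (3) for known initial positions.

For a general belief and $m>N$, condition on $p^0$ and use (1), whose right side is at most $CN^{1/3}m^{2/3}$. For $m\le N$, the bound $H(F)\le m\log2$ suffices.

To prove (4), take $b_e=s_e$ and $\hat X_e=\mathbb E[X_e\mid G]$. If $e$ has $k\in\{1,2\}$ robot endpoints, then $X_e$ has variance $kt\le2R^2$. The residual $X_e-\hat X_e$ is isotropic Gaussian and independent of $G$. Its variance is at most $2kr^2\le2\gamma^2kt$. Lemma 5 gives $H(s_e\mid G)\le C\gamma h(q_e)$. Thus (5) holds with $H_\otimes(F)$ in place of $m$, and we optimize $\gamma$ as before. ∎

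Under the hypotheses of (4), once $H_\otimes\gg N\log2L$, almost all the entropy of the independent model is divergence from the true law. The next corollary gives a version in total variation.

**Corollary 1.** *For any initial belief and control candidate, suppose that $m$ links have $q_e\in[\alpha,1-\alpha]$, where $\alpha>0$. The total variation distance between the true and independent laws of $\mathcal E$ is at least*

$$1-\frac C\alpha\Big(\frac{N\log2L}{m}\Big)^{1/3}.$$

*Proof.* Let $F$ consist of these links, and consider its patterns with true probability at least $e^{-\alpha m/2}$. By Markov's inequality, they have true mass at least $1-2H(F)/(\alpha m)$. Their mass in the independent model is at most $e^{\alpha m/2}(1-\alpha)^m\le2/(\alpha m)$. Now use (3). ∎

### C. The Largest Entropy

Put $x_t=N\theta_t$. Up to a constant, this is the largest expected number of other robots whose range circles pass within one noise unit of a given robot at time $t$. Define

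$$\Psi=N\sum_{t=1}^L\phi(x_t),\qquad
\phi(x)=\begin{cases}\log(ex),&x\ge1,\\ x^{2/3},&V^{-3}\le x\le1,\\ Vx\log\dfrac{e}{V^3x},&x\le V^{-3}.\end{cases}$$

For $V\ge1$, the function $\phi$ is continuous and increasing, and $\phi(x)/x$ is decreasing. Let $\psi_T=T\phi(x_T)$. Since $x_t$ decreases, comparison with the times in $[T,2T)$ and $(T/2,T]$ gives

$$\psi_{2T}\le2\psi_T,\qquad \Psi\le N\sum_{\text{epochs }T\le L}\psi_T\le2\Psi.\tag{6}$$

**Theorem 2.** *Suppose that $M\le N$, $\rho\ge\sigma$ and $u_{\max}\ge\sigma$.*

*(a) Every initial belief and control candidate satisfy $H(\mathcal E)\le C\Psi$ and $\log K_\varepsilon\le C\Psi/\varepsilon$ for $0<\varepsilon<1$.*

*(b) There are known initial positions and a control candidate for which $H(\mathcal E)\ge c\Psi$ and $\log K_\varepsilon\ge c\Psi-C$ for $0<\varepsilon\le\varepsilon_0$. Here $\varepsilon_0>0$ is an absolute constant.*

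*Proof of (a).* We have $\phi(x_1)=\log(eN)$ and $\phi(x_t)\ge\min(1,x_t)\ge1/t$, so $\Psi\ge N\log(NL)$. There are at most $2N^2L$ links. By (1), we may therefore assume that the initial positions are known.

Fix an epoch $T$, which contains at most $2N^2T$ links, and write $x=x_T$. We show that (2) is at most $CNT\phi(x)$ for a suitable $r$.

1) If $x\ge1$, use mismatch indicators with $r=w=1/x\le R$. By Lemma 4, (2) is at most $3NT\log(1+x^2)+CNT$.

2) If $V^{-3}\le x<1$, use mismatch indicators with $r=w=x^{-1/3}\le R$. Both terms in (2) are at most $CNTx^{2/3}$.

3) If $x<V^{-3}$, then $T\ge2$. Take $w=V$ and $r=(Vx)^{-1/2}\ge w$, and let $Z$ be the relative noise accumulated up to time $T-1$.

- When $R\le u_{\max}$, use $b_e=s_e$ and $\beta=R=V$.
- Otherwise, let $b_e$ indicate that the link changed state since time $t-1$. Use $\beta=2V+|\zeta|$, where $\zeta$ is the last step of the relative noise.

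In both cases Lemma 4 bounds (2) by $3NTVx+CNTVx\log(er/V)\le CNT\phi(x)$.

Summing over epochs and using (6) gives $H(\mathcal E)\le C\Psi$. By Markov's inequality, the topologies of probability at least $e^{-C\Psi/\varepsilon}$ have total mass at least $1-\varepsilon$. There are at most $e^{C\Psi/\varepsilon}$ of them. ∎

### D. Plans That Attain the Bound

We divide the robots into *targets* and *probes*. The targets number at least $N/2$, start at the origin and receive zero controls. Let $\mathcal P$ denote the trajectories of the probes. For each of two plans we construct a random variable $Y$ with

$$0\le Y\le C\Psi,\qquad p(\mathcal E\mid\mathcal P)\le e^{-Y},\tag{7}$$

where $p(\mathcal E\mid\mathcal P)$ is the conditional probability of the realized topology.

Let $x_0\le10^{-4}$ be an absolute constant, to be fixed below. Call epoch $T$ *active* if $T$ is a power of 4, $2T\le L$ and $x_T<x_0$. Put

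$$\Psi_1=N\sum_{t\le L,\;x_t\ge x_0}\phi(x_t),\qquad \Psi_2=N\sum_{T\text{ active}}\psi_T.$$

For each epoch $4\le T\le L$, one of $T/2$ and $T/4$ is a power of 4. That epoch is either active or has $x\ge x_0$. Also $x_1,x_2\ge1$. The comparisons behind (6) therefore give

$$\Psi\le C(\Psi_1+\Psi_2).\tag{8}$$

**Lemma 6 (ring plan).** *Under the hypotheses of Theorem 2, if $N\ge8$, some plan satisfies (7) with $\mathbb EY\ge c\Psi_1$.*

*Proof.* For each of the four unit axis directions $a$, start $\lfloor N/8\rfloor$ probes at $Ra$. All controls are zero.

Fix $t$ with $x_t\ge x_0$ and let $\delta=1/(4\max(1,x_t))$. Call a target at $z$ *boxed* if, for each $a$, some probe position $p$ satisfies

$$R-\delta\le|p-z|\le R,\qquad \angle(p-z,a)\le\tfrac\pi{12}\min(1,\sqrt t/R).$$

The event $|z|\le\sqrt t$ has constant probability. On this event, the displayed region lies within $2\sqrt t$ of $Ra$ and has area at least $c\delta\min(R,\sqrt t)$. Given $z$, the probes of group $a$ fall in it independently, each with probability at least $c\delta\theta_t$. Since $N\delta\theta_t\ge x_0/4$, the target is boxed with probability at least $c$.

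Suppose that $z'$ is within range of the four probes that box $z$. For each of them, $\langle z-z',n\rangle\le\delta$, where $n=(p-z)/|p-z|$. One of these directions is within $\pi/3$ of $z-z'$, so $|z-z'|\le2\delta$.

Thus the positions producing the same links to the probes occupy area at most $4\pi\delta^2$. Whatever its previous position, the target lands in this set with probability at most $2\delta^2\le e^{-\phi(x_t)}$.

Given $\mathcal P$, the targets are independent Markov chains. Hence (7) holds when $Y$ is the sum of $\phi(x_t)$ over all boxed target-time pairs, and $\mathbb EY\ge c\Psi_1$. ∎

When $x_t$ is small, the probes must move to meet the targets often enough. In an active epoch write $x=x_T$ and $\theta=\theta_T$, and set

$$w=\min\{V,(x_0/x)^{1/3}\},\qquad \ell=\lceil20\sqrt T/w\rceil,\qquad \tau=\lceil1/(wx)\rceil.$$

From $2/T\le x<x_0$ we obtain

$$T>2\cdot10^4,\quad 1\le w\le\sqrt T,\quad \ell w\le21\sqrt T,\quad 2\le\tau\le\min\{T/2,\;2/(wx)\}.$$

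Start $\lfloor N/2\rfloor$ probes at $(R,0)$. In each active epoch, every probe performs $\lfloor T/(3\ell)\rfloor\ge cw\sqrt T$ consecutive runs of Algorithm 1. All its other controls are zero.

> **Algorithm 1: One run of a probe** (positions are nominal)
>
> 1. At planning time, draw a fresh offset $\omega$ uniformly from $[-\sqrt T,\sqrt T]^2$.
> 2. Move from $(R,0)$ to $(R+5\sqrt T,0)+\omega$ in $\ell$ equal steps.
> 3. *Sweep:* apply the control $(-w/2,0)$ for $\ell$ steps.
> 4. Return to $(R,0)$ in $\ell$ equal steps.

Every control has length at most $w/2$, so the speed limit is respected.

**Lemma 7 (sweep plan).** *Under the hypotheses of Theorem 2, some fixed choice of the offsets satisfies (7) with $\mathbb EY\ge c\Psi_2$.*

*Proof.* We first keep the offsets random. Fix a target. An *entry* is a sweep step at which its link to the sweeping probe changes from absent to present.

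*1) A run contains an entry with probability at least $c\sqrt T\theta$.* Let $(X_1,X_2)$ be the position of the probe relative to the target, and put $\bar R=\min(R,\sqrt T)$. The relative noise has variance at most $4T$. So with probability at least $0.9$, the coordinate $X_1$ starts the sweep above $R$ and falls to $R-\bar R/2$ or below during it.

Its leftward steps $S$ are independent with law $\mathcal N(w/2,2)$. The Gaussian tail is log-concave, so for every $y\ge0$,

$$\mathbb P(S\le y+R\mid S\ge y)\ge\mathbb P(0\le S\le R)\ge c.$$

The last inequality uses $w/2+1/2\le R$. Summing over the possible first crossing times shows that, with probability at least $c$, the sweep starts above $R$ and crosses with overshoot at most $R$. At that time, $|X_1|\le R-\bar R/2$.

The process $X_2$ is independent of $X_1$. At each sweep time, $|X_2|\le\bar R/2$ has probability at least $c\bar R/\sqrt T=c\sqrt T\theta$. When both events occur, the link is present after having been absent, so there is an entry.

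*2) Large probe noise can be excluded.* The density of $\omega$ is at most five times that of a centered isotropic Gaussian of variance $T$. Let $\zeta_t$ be the relative noise step. An entry at $t$ requires $d(X)\le w+|\zeta_t|$. By Lemma 2,

$$\mathbb P(\text{entry at }t\mid W)\le Cw\theta(1+|\zeta_t|)^2.\tag{9}$$

Call an entry *clean* if the probe's noise at that step has length at most $A$. By (9), the expected number of unclean entries in a run is at most $\epsilon(A)\sqrt T\theta$, where $\epsilon(A)\to0$ as $A\to\infty$. Fix a large absolute $A$, independent of $x_0$. A run then contains a clean entry with probability at least $c\sqrt T\theta$.

*3) Clean entries are spread out in time.* Divide the epoch into bins of length $\tau$, the last possibly shorter. There are at most $2wxT$ bins. Let $n_B$ count the runs, over all probes, whose first clean entry lies in bin $B$. Steps 1 and 2 give

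$$\sum_B\mathbb En_B\ge cwxT.$$

Given $W$, entries in different runs are independent, because each sweep depends only on its own offset. Thus (9) gives

$$\mathbb En_B^2\le CN\tau w\theta+C(N\tau w\theta)^2\le C.$$

Let $O_T$ be the number of bins with $n_B>0$. By the Cauchy–Schwarz inequality,

$$\mathbb EO_T\ge\frac{(\sum_B\mathbb En_B)^2}{\sum_B\mathbb En_B^2}\ge cwxT,\qquad\text{while}\qquad O_T\le2wxT.\tag{10}$$

*4) Separated entries make a topology unlikely.* Now fix the offsets, $\mathcal P$ and a topology. These determine the clean entries. In each active epoch, select one clean entry from each of the first, third, fifth, … occupied bins.

Each selected entry comes at least $\tau$ steps after the previous one, or after time 0. This also holds between epochs, because the previous active epoch ends before $T/2$.

Consider a selected entry at time $t$, and condition on the target's path up to $t-\tau$. Its position at $t-1$ is Gaussian with variance $\tau-1$. The entry requires this position to lie within $w+A+|\xi_i^t|$ of a fixed circle of radius $R$. By Lemma 2, the conditional probability is at most

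$$C_1w/\sqrt\tau\le C_1(w^3x)^{1/2},$$

where $C_1$ does not depend on $x_0$. Fix $x_0\le C_1^{-4}$. Since $w^3x\le x_0$, the probability is at most $(w^3x)^{1/4}$.

Multiplying over selected entries and over the independent targets proves $p(\mathcal E\mid\mathcal P)\le e^{-Y}$ for

$$Y=\frac18\sum_{\text{targets}}\ \sum_{T\text{ active}}O_T\log\frac1{w^3x}.$$

Finally, $wx\log(1/(w^3x))\asymp\phi(x)$. Indeed, if $V^3x\le x_0$, then $w=V$. Otherwise $w^3x=x_0$, and both sides have order $x^{2/3}$. So (10) and (6) give $Y\le C\Psi$ and $\mathbb EY\ge c\Psi_2$. Some fixed choice of the offsets attains at least this average. ∎

*Proof of Theorem 2(b).* If $\Psi$ is below an absolute constant, start two robots at distance $R$ with zero controls. Their first link has entropy at least $c$ by (12) in Appendix D, and the bound on $K_\varepsilon$ is trivial.

Otherwise, note that $\Psi_1\le C$ when $N<8$. By (8) and Lemmas 6 and 7, some plan satisfies (7) with $\mathbb EY\ge c_2\Psi$, where $c_2$ is absolute. Hence

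$$H(\mathcal E)\ge H(\mathcal E\mid\mathcal P)\ge c_2\Psi.$$

Since $Y\le C\Psi$, the event $Y\ge c_2\Psi/2$ has probability at least an absolute constant $2\varepsilon_0$. For any list $\mathcal S$ of topologies with mass at least $1-\varepsilon_0$, (7) gives

$$\varepsilon_0\le\mathbb P(\mathcal E\in\mathcal S,\;Y\ge c_2\Psi/2)\le|\mathcal S|\,e^{-c_2\Psi/2}.$$

This is the required bound on $K_\varepsilon$. ∎

## V. Regimes and Comparisons

The comparisons in this section are analytic, and the hypotheses of Theorem 2 are in force.

### A. Growth with the Horizon

For $t\le L\le R^2$ we have $\phi(x_L)\le\phi(x_t)\le\sqrt{L/t}\,\phi(x_L)$. Hence $\Psi\asymp NL\,\phi(N/\sqrt L)$, which gives the first three rows below. The last follows by summing $\phi(NR/t)$.

| Regime | Order of the largest entropy |
|---|---|
| $L\le R^2$ and $L\le N^2$ | $NL\log(eN/\sqrt L)$ |
| $L\le R^2$ and $N^2\le L\le N^2V^6$ | $N^{5/3}L^{2/3}$ |
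| $L\le R^2$ and $L\ge N^2V^6$ | $N^2V\sqrt L\,\log\big(e\sqrt L/(NV^3)\big)$ |
| $L\to\infty$ with $N,R,V$ fixed | $N^2RV\log^2L$ |

For a fixed system and fixed $\varepsilon\le\varepsilon_0$, the worst-case number of relevant topologies is therefore $L^{\Theta(\log L)}$.

The topology is a function of the trajectories, so $H(\mathcal E)$ is also the information that connectivity provides about them. Theorem 2 thus solves the problem of maximizing this information, up to a constant factor.

### B. Comparison with the Independent Model

Let $L\le R^2$, and start the two halves of the team at two points at distance $R$, with zero controls. By (12), each link between the halves has entropy at least $c$. The independent model therefore has entropy of order $N^2L$. By Corollary 1, its total variation distance from the true law is at least

$$1-C\Big(\frac{\log2L}{NL}\Big)^{1/3},$$

even though every marginal is exact.

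### C. Sharpness of Theorem 1

Take $N=2$, $M=0$, $L=R^2$ and $u_{\max}=\infty$. The second row of the table shows that the exponent $2/3$ in (3) cannot be lowered.

The logarithm is also needed. Let $L\le R^2$ and form $\lfloor N/2\rfloor$ disjoint pairs, each starting at distance $R$ with zero controls. Keep their links at times $t=1,2,4,\dots$. With constant probability, the relative position at the previous retained time (or time 0) is within $\sqrt t$ of the range circle. By (12), each retained link then adds a constant amount of conditional entropy. These $m\asymp N\log2L$ links have entropy at least $cm$, matching (3).

## VI. Conclusions and Future Works

For planar point robots with isotropic Gaussian noise, disk links and open-loop controls, two conclusions hold.

1) The independent model is nearly singular to the true law once the number of links with probabilities bounded away from 0 and 1 greatly exceeds $N\log2L$. More accurate marginals cannot repair this.

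2) If $M\le N$ and $\rho,u_{\max}\ge\sigma$, the largest entropy of the future topology has order $\Psi$. For large $\Psi$, a ring plan or a sweep plan attains it.

The constants have not been optimized. The results concern the law of the topology, and a single expected cost may be estimated with far fewer than $K_\varepsilon$ samples. Natural next questions are the exact constant in the $N^{5/3}L^{2/3}$ regime, motion models with inertia, and the effect of feedback.

## Appendix A: Proof of Lemma 2

Rescale so that $\nu=1$, and let $a=|\mathbb EX|$. The length $|X|$ has the Rice density $f(y)=ye^{-(y^2+a^2)/2}I_0(ay)$. The modified Bessel function $I_0$ is continuous and positive, with $I_0(z)\sim e^z/\sqrt{2\pi z}$. Therefore

$$f(y)\asymp g(y)e^{-(y-a)^2/2},\qquad g(y)=\frac y{\sqrt{1+ay}}.\tag{11}$$

Since $g(y)\le1+|y-a|$, the density $f$ is bounded. This gives the first bound. For the second, the set $\{d\le y\}$ has area at most $4\pi y(R+y)$, and $X$ has density at most $1/(2\pi)$. ∎

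## Appendix B: Proof of Lemma 3

Put $y=r^{-2}$ and $k=\lceil r^2\rceil$, and apply the chain rule to one robot. Its first observation contributes $\log(1+Ty)\le T\log(1+y)$.

There are at most $T/k$ further observations. Before each one, the conditional variance of the position is at most $r^2+k$. Each therefore contributes at most $\log(2+ky)\le\log(3+y)$.

If $y\ge1$, then $\log(3+y)\le2\log(1+y)$. If $y<1$, then $k^{-1}\log(3+y)\le y\log4\le2\log(1+y)$. Summing over the $N$ independent robots proves the lemma. ∎

## Appendix C: Proof of Lemma 4

For either permitted value of $\kappa$ and every fixed $z$, Lemma 2 gives

$$\mathbb P(d(Z+z)\le y)\le Q(y):=C\kappa\,(y+y^2/w).$$

For $q\in[0,1]$ and $\lambda>0$ we have $h(q)\le q\log(e/q)\le q\log(1/\lambda)+\lambda$. Apply this with

$$q=\mathbb P(b=1\mid X-\eta),\qquad \lambda=(w/r)^2e^{-d(X-\eta)/r}.$$

Taking expectations gives $H(b\mid X-\eta)\le\mathbb E[b\log(1/\lambda)]+\mathbb E\lambda$.

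Since $Z$ is independent of $X'-\eta$,

$$\mathbb E\lambda\le(w/r)^2\int_0^\infty e^{-u}Q(ru)\,du\le C\kappa w.$$

When $b=1$, we have $d(X)\le\beta$ and $d(X-\eta)\le\beta+|\eta|$. Condition on $(X',\eta,\beta)$, and then use Hölder's inequality with the third moments:

$$\mathbb E[b\log(1/\lambda)]\le\mathbb E\Big[Q(\beta)\Big(2\log\frac rw+\frac{\beta+|\eta|}r\Big)\Big]\le C\kappa w\log\frac{er}w.\qquad∎$$

## Appendix D: Proof of Lemma 5

Rescale so that $\nu=1$ and $R\ge1/2$. Keep the notation of (11), and put $D=|a-R|$ and $q_*=\min\{\mathbb P(s=0),\mathbb P(s=1)\}$. Note that $g$ increases and $g(y)/y$ does not.

Integrating (11) over an interval of length $1/(4+4D)$ on each side of $R$ gives

$$q_*\ge c\,g(R)e^{-D^2/2}/(1+D).$$

A matching upper bound follows by integrating over the side of $R$ away from $a$, using $g(y)\le g(R)(1+2|y-R|)$.

Moreover, $q_*\le\min(1/2,e^{-D^2/2})$ and $g(R)\ge(5+2D)^{-1/2}$. Hence $\log(1/q_*)\asymp(1+D)^2$. Since $H(s)\asymp q_*\log(1/q_*)$,

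$$H(s)\asymp g(R)(1+D)e^{-D^2/2}.\tag{12}$$

The lemma is trivial for $\delta>1/2$, so assume $\delta\le1/2$. Apply (12), rescaled by $\delta$, conditionally on $|\hat X|=y$. Its prefactor becomes $R/\sqrt{\delta^2+yR}\le\sqrt{R/y}$. Using (11) for the density of $|\hat X|$, we obtain

$$H(s\mid\hat X)\le C\int_0^\infty g(y)\sqrt{\frac Ry}\Big(1+\frac{|y-R|}\delta\Big)\exp\Big(-\frac{(y-a)^2}{2(1-\delta^2)}-\frac{(y-R)^2}{2\delta^2}\Big)dy.$$

Put $z=y-(1-\delta^2)R-\delta^2a$. Completing the square bounds the exponential by $e^{-D^2/2}e^{-z^2/(2\delta^2)}$. Also $|y-R|\le|z|+\delta^2D$, and

$$\frac{g(y)^2R/y}{g(R)^2}=1+\frac{y-R}{R(1+ay)}\le5+2|z|.$$

The last inequality is clear for $y\le R$. For $y>R$, it follows from $y-R\le|z|+a$ and $a/(R(1+ay))\le R^{-2}\le4$.

Integrating over $z$ gives

$$H(s\mid\hat X)\le C\delta\,g(R)(1+\delta D)e^{-D^2/2},$$

which is at most $C\delta H(s)$ by (12). ∎
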